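# Tight Bounds on the Number of Decoders for Interpolation-Based Perceptual Lossy Compression

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Wen and Liu showed that interpolating two decoders attains the whole distortion-perception (D-P) curve when distortion is MSE and perception is the Wasserstein-2 distance in signal space. We determine how far this extends to other perception indices. We fix an encoder, allow $K$ arbitrary decoders to be combined linearly, and measure the worst-case relative excess MSE along the curve. Suppose the Wasserstein-2 distance is computed on invertible linear features whose Gram matrix has condition number at most $\kappa$. For all $K\ge2$ and $\kappa\ge1$, the worst-case excess is then
$$\Theta\big(\min\{1/K,\ (\ln\kappa)/K^2\}\big),$$
with absolute constants. Thus any $\kappa>1$ rules out a fixed number of decoders that is exact for all sources. The lower bound is realized in the plane, holds for every encoder with the given number of codewords, and survives matrix-valued coefficients. As $\kappa\to\infty$ the worst-case excess tends to exactly $2^{1/K}-1$, which is already achieved by switching among $K$ decoders. For the Wasserstein-$p$ distance with any finite $p\ge1$ other than 2, the worst-case excess is $\Theta_p(1/K)$.

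## 1. Introduction

A receiver of compressed data may want low distortion, high realism, or a compromise between them (Blau & Michaeli, 2018; 2019). Yan, Wen and Liu (2022) proved that this choice is cheap to offer. For MSE and the squared Wasserstein-2 distance, their Theorem 1 has two parts:

- the minimum MSE (MMSE) encoder is optimal at every perception level;
- every optimal operating point is a linear interpolation of an MMSE decoder $G_d$ and a perfect perceptual decoder $G_p$.

Perception is seldom scored in signal space, however. FID, for instance, is a Wasserstein-2 distance between Gaussian fits to features (Heusel et al., 2017). Yan et al. themselves found that their interpolated images scored worse than a separately trained codec of similar PSNR, and they attributed this to the change of metric.

This raises a quantitative question. If the metric changes, can a better pair of decoders, or a few more decoders, restore optimality? We answer it with matching upper and lower bounds.

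- **Linear features.** We find the worst-case loss of $K$ decoders, up to absolute constants, jointly in $K$ and the condition number $\kappa$ (Theorem 1). At $\kappa=1$ it is zero, which is the known result. For each fixed $\kappa>1$, relative accuracy $\varepsilon$ takes $\Theta(\varepsilon^{-1/2})$ decoders as $\varepsilon\to0$. In our hard example the first part of the theorem of Yan et al. remains true while the second fails.
- **The exact limit.** With no bound on $\kappa$, the worst-case distortion ratio is exactly $2^{1/K}$, about $3/K$ dB (Theorem 2). In the worst case, interpolation then gains nothing over switching.
- **Other exponents.** For Wasserstein-$p$ with $1\le p<\infty$ and $p\ne2$, the worst-case loss is $\Theta_p(1/K)$, already for scalar sources (Theorem 3).

The lower bounds do not restrict what the decoders compute or how their randomness is coupled. They do require the coefficients to be independent of the codeword and of the decoders' seed. The hard sources depend on $K$.

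## 2. Related Works

### 2.1. Controllable Perceptual Decoding

Interpolating outputs or weights is an established heuristic (Wang et al., 2018; Iwai et al., 2020). Freirich, Michaeli and Meir (2021) proved that output interpolation is optimal for MSE and Wasserstein-2 given any fixed observation, and Yan et al. (2022) included the choice of encoder. Zilberstein, Mardani and Segarra (2026) report experiments in which a learned one-parameter family of denoisers beats endpoint interpolation under feature-based scores.

### 2.2. Theory of the D-P Tradeoff

Universality of the *encoder* is studied by Yan et al. (2021), Zhang et al. (2021) and Qu et al. (2025); see Chen and Khisti (2026) for a survey. The closest work on the number of *decoders* is by Freirich, Weinberger and Meir (2024). For finite alphabets and Wasserstein-1 they show that the D-P function is piecewise linear, and for binary sources they realize it by mixing the estimators at its breakpoints. We know of no earlier lower bound against linear combinations of $K$ arbitrary decoders.

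Several of our tools are standard:

- nearest-centre couplings (Pollard, 1982) and Wasserstein barycenters (Agueh & Carlier, 2011);
- geometric grids for Pareto curves (Papadimitriou & Yannakakis, 2000);
- the quadratic rate of piecewise linear approximation of convex functions (Rote, 1992);
- the poor linear approximability of step functions (Ohlberger & Rave, 2016).

The main new step is to build sources for which every near-optimal decoder must reproduce a step function in its conditional means.

## 3. Theory for Interpolation under Feature-Space Perception

### 3.1. Systems with $K$ Decoders

Let $X$ be a square-integrable random vector. An *encoder* $E$ maps $X$, possibly at random, to one of $M$ codewords $Z$. There is no common randomness. A *decoder* is a square-integrable function $Y=G(Z,S)$, where the seed $S$ is independent of $(X,Z)$.

Write $X_d=\mathbb E[X|Z]$ and $D_d=\mathbb E\|X-X_d\|^2$, and assume $D_d>0$. Every decoder satisfies
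$$\mathbb E\|X-Y\|^2=D_d+\mathbb E\|Y-X_d\|^2. \tag{1}$$

Let $\Phi$ be an invertible linear feature map and put $A=\Phi^{\top}\Phi$. After rescaling, $I\preceq A\preceq\kappa I$. With $\|v\|_A^2=\langle v,Av\rangle$, the perception index is
$$d(Y)=W_2^2(p_{\Phi X},p_{\Phi Y})=\min_{X'\sim p_X}\mathbb E\|X'-Y\|_A^2 .$$
Let $D_E(P)$ be the infimum of (1) over decoders with $d(Y)\le P$. Let $D(P)=\inf_E D_E(P)$, over encoders with $M$ codewords.

A *$K$-decoder system* consists of an encoder and decoders $G_1,\dots,G_K$ that share a seed. A *blend* is an output
$$Y=\sum_{k=1}^K a_kG_k(Z,S),$$
where $a\in\mathbb R^K$ is arbitrary. We allow $a$ to be random, independently of $(X,Z,S)$, so time-sharing is included. Let $\hat D(P)$ be the infimum of the MSE over blends with $d(Y)\le P$, or $+\infty$ if there are none.

The worst-case loss of $K$ decoders is
$$\varepsilon_K(\kappa)=\sup_{X,\,A,\,E}\ \inf_{G_1,\dots,G_K}\ \sup_{P\ge0}\ \frac{\hat D(P)}{D_E(P)}-1 .$$
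The outer supremum ranges over all dimensions and all $M$. The benchmark uses the same encoder as the system, so the loss is due to the decoders alone. The theorem of Freirich et al. (2021) says that $\varepsilon_2(1)=0$.

### 3.2. The Loss of $K$ Decoders

**Theorem 1.** *There are absolute constants $c,C>0$ such that, for all $K\ge2$ and $\kappa\ge1$,*
$$c\min\Big\{\frac1K,\frac{\ln\kappa}{K^2}\Big\}\le\varepsilon_K(\kappa)\le C\min\Big\{\frac1K,\frac{\ln\kappa}{K^2}\Big\}.$$
*For $\kappa>1$, $A=\mathrm{diag}(1,\kappa)$ and $M=8K+8$, there is a finitely supported source in $\mathbb R^2$ with the following properties.*

*i) One MMSE encoder attains $D(P)$ for every $P\ge0$.*

*ii) Every $K$-decoder system, with any encoder having $M$ codewords, satisfies*
$$\sup_P \hat D(P)/D(P)\ge1+c\min\{1/K,(\ln\kappa)/K^2\}.$$
*This remains true if the $a_k$ are $2\times2$ matrices and an offset vector is added to the blend.*

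The proof starts from the identity
$$\|v\|^2+\lambda\|\Delta-v\|_A^2=\|\Delta\|_B^2+\|v-B\Delta\|_{I+\lambda A}^2,\qquad B=\lambda A(I+\lambda A)^{-1}. \tag{2}$$
It shows that a decoder minimizing $\mathbb E\|X-Y\|^2+\lambda d(Y)$ has the form $X_d+B(X'-X_d)$, where $X'\sim p_X$ is optimally coupled to $X_d$ in the norm $\|\cdot\|_B$.

When $A=I$, this coupling does not depend on $\lambda$, and two decoders suffice. Otherwise the coupling can change with $\lambda$. We construct a source on which it changes $4K+4$ times, and each change moves a different conditional mean of the output. Conditional means are linear in the blend coefficients, so $K$ decoders cannot follow all the changes. Appendix A gives the details.

**Remark 1.** The number of decoders needed for relative accuracy $\varepsilon$ is
$$\Theta\big(1+\min\{1/\varepsilon,\sqrt{(\ln\kappa)/\varepsilon}\}\big).$$

**Remark 2.** For $\kappa\ge2$, the upper bound uses only coin flips between separately optimized decoders. Interpolation therefore improves the worst case by at most a constant factor in this range. That part of the proof uses only the convexity of $d$ in the law of $Y$ and the bounds $W_2^2\le d\le\kappa W_2^2$, so it also covers nonlinear bi-Lipschitz features.

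**Remark 3.** Identity (2) suggests repairing interpolation by replacing the scalar factor with a matrix. Part *ii)* shows that this repair fails at positive rate.

## 4. Limits of Interpolation Far from Wasserstein-2

### 4.1. Arbitrary Linear Features

**Theorem 2.** *For every $K\ge1$ we have $\varepsilon_K(\kappa)\le2^{1/K}-1$, and*
$$\lim_{\kappa\to\infty}\varepsilon_K(\kappa)=2^{1/K}-1 .$$
*The limit is approached at rate zero by rank-one Gaussian sources in $\mathbb R^{K+1}$, even if $G_d$ is supplied in addition to the $K$ decoders.*

The upper bound comes from switching. For the lower bound, in Appendix B, we use a source whose coordinates are perfectly correlated and have very different importance for perception. Tightening $P$ then imposes nearly exact linear relations on the output, one after another.

**Remark 4.** The best two decoders can lose a factor arbitrarily close to $\sqrt2$. The particular pair $(G_d,G_p)$ can lose a factor arbitrarily close to 2, by the case $K=1$. This equals the worst-case loss of always using $G_p$.

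### 4.2. Other Wasserstein Exponents

Define $\varepsilon_K^{(p)}$ as above, but with $d(Y)=W_p^p(p_X,p_Y)$ and sources having a finite moment of order $\max\{2,p\}$. The case $p=1$ is the distance underlying WGAN training.

**Theorem 3.** *For every $p\in[1,\infty)$ with $p\ne2$ there is $c_p>0$ such that, for all $K\ge1$,*
$$c_p/K\le\varepsilon_K^{(p)}\le2^{1/K}-1 .$$
*The lower bound is realized by a finitely supported scalar source with its MMSE encoder.*

For $p\neq2$, optimally shrinking a skewed distribution shifts its mean. Appendix C makes this happen at $K+2$ separate scales.

## 5. Conclusion

Among linear feature metrics and finite Wasserstein exponents, a fixed number of decoders is exact for all sources only for Wasserstein-2 in the metric of the distortion, up to scale. In the other cases we determined the order of the worst-case loss, and for unrestricted linear features its exact value.

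We did not optimize the constants in Theorems 1 and 3. Our bounds do not cover decoders that depend nonlinearly on the control parameter, such as the conditional generator of Agustsson et al. (2023). They give a reason to use such decoders.

## Appendix A. Proof of Theorem 1

### A.1. Preliminaries

The facts in this subsection hold for both kinds of perception index.

Put $u(P)=D_E(P)-D_d$. Any joint law of $(Z,Y)$ with the correct $Z$-marginal and square-integrable $Y$ can be realized by a decoder. Hence
$$W:=u(0)=W_2^2(p_{X_d},p_X)\le D_d .$$

The function $u$ is nonincreasing and vanishes for large $P$. It is convex, because decoders can be mixed by a coin flip and $d$ is convex in the law of $Y$. It is also continuous at $0$: if $d(Y_n)\to0$, then $p_{Y_n}\to p_X$ weakly, and $W_2(p_{X_d},\cdot)$ is weakly lower semicontinuous.

Blends can also be mixed, so $\hat D$ is convex. If $-\lambda$ is a subgradient of $D_E$ at $P$, then every decoder satisfies
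$$\mathbb E\|X-Y\|^2+\lambda d(Y)\ge D_E(P)+\lambda P. \tag{3}$$
The same holds for $\hat D$ and blends.

Given a decoder $Y$, we write $X'$ for a copy of $X$ that is optimally coupled to $Y$ on the same probability space.

### A.2. Upper Bounds

Where an infimum is not attained, we use a decoder within an arbitrarily small slack of it. We may assume $W>0$, since otherwise $X_d$ is optimal for every $P$.

**Switching.** For $k=1,\dots,K$, let $P_k$ be the least $P$ with $D_E(P)\le2^{k/K}D_d$. Then $P_K=0$. Let $G_k$ be optimal at $P_k$.

Given $P$, use the least $k$ with $P_k\le P$. Then $D_E(P)\ge2^{(k-1)/K}D_d$, so the loss is at most
$$2^{1/K}-1\le1/K. \tag{4}$$
This also proves the upper bounds in Theorems 2 and 3.

**Time-sharing, for $\kappa\ge2$.** Since $W_2^2\le d\le\kappa W_2^2$, we have $u(\kappa W)=0$. The triangle inequality gives $u(P)\ge(\sqrt W-\sqrt P)_+^2$. Hence $\lambda(P)=-u'(P^+)$ satisfies
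$$\lambda(P)\le (W-u(P))/P\le\sqrt{4W/P}.$$

Put $\psi(t)=1/\kappa+t+t^{3/2}$, and define
$$F(P)=\int_0^P\psi(\lambda(t))\,dt,\qquad H(\lambda)=\int_0^\lambda\frac{dt}{\psi(t)} .$$
We have $\int\lambda=W$, and $\lambda\le1$ beyond $4W$. Therefore
$$F(\kappa W)\le W+W+\int_0^{4W}(4W/P)^{3/4}dP+W=19W,$$
while $H\le H_*:=2+\ln(1+\kappa)$.

Let $m=\lfloor K/2\rfloor$. Both $F$ and $H\circ\lambda$ are monotone. So we can cut $[0,\kappa W]$ at no more than $2m$ points, endpoints included, such that inside each piece $F$ varies by at most $19W/m$ and $H\circ\lambda$ by at most $H_*/m$.

Take an optimal decoder at each cut point. Coin flips between neighbours attain the chords of $u$. On a piece whose chord has slope $-\lambda_*$, the chord exceeds $u$ by at most
$$\int(\lambda(t)-\lambda_*)_+\,dt\le\int\psi(\lambda(t))\big(H(\lambda(t))-H(\lambda_*)\big)_+dt\le\frac{19WH_*}{m^2}.$$
Since $W\le D_d$, the loss is $O((\ln\kappa)/K^2)$.

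**Interpolation, for $\kappa\le2$.** Put $\delta=\kappa-1$ and $\Gamma=A-I$. For $b\in(0,1)$ and $\lambda=b/(1-b)$, define
$$g(b)=b^{-1}\inf_Y\big\{\mathbb E\|Y-X_d\|^2+\lambda d(Y)\big\}.$$
Here $B=bI+b(1-b)N_b$, where $N_b=\Gamma(I+b\Gamma)^{-1}$ has norm at most $\delta$. Moreover $I\preceq B/b\preceq\kappa I$.

By (2), $g(b)=\inf\mathbb E\|\Delta\|^2_{B/b}$ over decoders $\Delta=X'-X_d$ with $X'\sim p_X$. Thus $g\ge W$, and we may restrict the infimum to $\mathbb E\|\Delta\|^2\le2W$.

Take such a $\Delta$ and a decoder $\zeta$ with $\|\zeta\|\le\delta\|\Delta\|$. The output
$$Y_b=X_d+b\Delta+b(1-b)\zeta$$
satisfies $X'-Y_b=(1-b)(\Delta-b\zeta)$. Expanding the squares shows that $b^{-1}\{\mathbb E\|Y_b-X_d\|^2+\lambda d(Y_b)\}$ is at most
$$h(b)=\mathbb E\big[\|\Delta\|^2+b(1-b)\|\zeta\|^2+(1-b)\|\Delta-b\zeta\|_\Gamma^2\big].$$

Every such $h$ is at least $g$. The choice $\zeta=N_b\Delta$ gives $h(b)=\mathbb E\|\Delta\|^2_{B/b}$. So $g$ is the pointwise infimum of these cubic polynomials.

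Each of them satisfies $|h'|,|h''|\le C_0\delta W$ on $[0,1]$, for an absolute constant $C_0$. Subtracting $C_0\delta Wb^2/2$ from $h$ and $g$ therefore gives concave, $2C_0\delta W$-Lipschitz functions $\tilde h$ and $\tilde g$.

Suppose $\delta>0$ and $K\ge6$, and put $m=\lfloor(K-2)/4\rfloor$. Cut $(0,1)$ into at most $2m$ intervals of length at most $1/m$, inside each of which the slope of $\tilde g$ varies by at most $4C_0\delta W/m$. At the midpoint $b_k$ of an interval, choose $h$ with $h(b_k)\le g(b_k)+\delta W/m^2$. For $b$ in that interval and $b'=2b_k-b$,
$$\tilde h(b)\le2\tilde h(b_k)-\tilde h(b')\le2\tilde g(b_k)-\tilde g(b')+\frac{2\delta W}{m^2}\le\tilde g(b)+\frac{(2C_0+2)\delta W}{m^2}.$$

Our decoders are $X_d$, an optimal perfect perceptual decoder, and the chosen pairs $(\Delta,\zeta)$. There are at most $4m+2\le K$ of them. For every $\lambda>0$, some blend has $\mathbb E\|X-Y\|^2+\lambda d(Y)$ within $e=O(\delta W/K^2)$ of its infimum over all decoders.

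If $K\le5$ or $\delta=0$, the same conclusion holds with only the first two decoders. Indeed, the optimal perfect perceptual decoder and $\zeta=0$ give $h\le W+\delta W\le g+\delta W$. For $\lambda=0$, the blend $X_d$ is optimal.

Now apply (3) to $\hat D$ at any $P>0$. It gives $\hat D(P)+\lambda P\le D_E(P)+\lambda P+e$. Also $\hat D(0)=D_E(0)$. Since $\delta\le(\ln\kappa)/\ln2$, the loss is $O((\ln\kappa)/K^2)$. Together with (4), this proves the upper bound.

### A.3. The Planar Source

Fix $\kappa>1$ and set
$$n=4K+4,\qquad s=\kappa^{1/(16n)},\qquad h_0=s^{2n},\qquad h_i=h_0s^{2i-1}\quad(1\le i\le n),$$
$$\tau=1-1/s,\qquad\theta=10^{-4},\qquad w=\theta\tau/n,\qquad L=h_0+4 .$$
Note that $2n\tau\le\ln h_0\le\min\{h_0-1,h_0^2\}$.

For $i=1,\dots,n$, *block* $i$ has two *centres*,
$$c_i=(0,Li),\qquad c_i'=(h_i,Li+1).$$
Each centre $c$ is an atom of mass $1/(2n)-2w\ge1/(4n)$. The two points $c\pm e_2$, where $e_2=(0,1)$, are *light* atoms of mass $w$ each. We call $c$ the *home* of these three atoms.

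Call $c_i+e_2$ and $c_i'-e_2$ the *inner* atoms of block $i$. Each lies level with the other centre of its block, at distance $h_i$ from it. Every atom is at distance at least $h_0$ from all centres other than its home.

The encoder $E^*$ sends the home of $X$. Its MSE is
$$D_0=4nw\le2\theta h_0^2/n .$$

Let $Q=\mathrm{diag}(\beta,\gamma)$ with $0<\beta\le\gamma\le1$. This covers $Q=I$ and $Q=B$. For an atom $x$, let $c_Q(x)$ be the nearest centre in $\|\cdot\|_Q$, with ties resolved in favour of the home. Let $r_Q(x)\le\sqrt\gamma$ be its distance from $x$.

Only inner atoms can have $c_Q(x)$ different from their home. The two inner atoms of block $i$ exchange centres exactly when $\beta h_i^2<\gamma$. So $c_Q(X)$ is always uniform on the $2n$ centres.

For $Q=B$, the ratio $\gamma/\beta=\kappa(1+\lambda)/(1+\lambda\kappa)$ decreases from $(\kappa+1)/2\ge\sqrt\kappa$ to $1$ as $\lambda$ increases from $1/\kappa$. For $j=1,\dots,n$ we can therefore choose $\lambda_j\ge1/\kappa$ whose matrix $B_j=\mathrm{diag}(\beta_j,\gamma_j)$ satisfies
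$$\gamma_j/\beta_j=(h_0s^{2j})^2,\qquad\gamma_j\ge1/2 .$$

In the norm of $B_j$, an inner atom of block $i$ is at distance $\sqrt{\gamma_j}$ from its home and $\sqrt{\gamma_j}\,s^{2(i-j)-1}$ from the other centre. Thus block $i$ exchanges exactly when $i\le j$.

For an inner atom, these two distances differ by at least $\sqrt{\gamma_j}\,\tau$. All other competing centres lose by at least $\sqrt{\gamma_j}$. For $Q=I$, every competing centre loses by at least $h_0-1\ge\tau$. Hence, for $Q\in\{I,B_1,\dots,B_n\}$,
$$\|x-c\|_Q-r_Q(x)\ge\tau/2\quad\text{whenever }c\ne c_Q(x). \tag{5}$$

### A.4. A Stability Inequality for Every Encoder

Take any encoder with $2n$ codewords and $D_d\le2D_0$.

Each centre has mass at least $1/(4n)$, so it lies within $\sqrt{8nD_0}\le0.04h_0$ of a value of $X_d$. The centres are at least $h_0$ apart, so this matches codewords to centres bijectively. From now on we regard $Z$ as a centre and write
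$$X_d=Z+\eta(Z),\qquad\|\eta\|\le0.04h_0 .$$

If $Z\ne c_I(X)$, then $\|X-X_d\|\ge0.96h_0$. By Markov's inequality this event has probability at most $5\theta/n$. Hence $p_c:=\Pr(Z=c)\in[1/(4n),1/n]$.

For a copy $U$ of $X$ on the same probability space, define
$$T_Q(U)=\mathbb E\big[\|U-Z\|_Q^2-r_Q(U)^2\big]\ge0,\qquad T=T_I(X).$$
Whenever (5) applies, factoring the difference of squares gives
$$\mathbb E\big[(\|U-Z\|_Q+r_Q(U))\,\mathbf 1\{Z\ne c_Q(U)\}\big]\le2T_Q(U)/\tau. \tag{6}$$

Each centre is the mean of its three atoms. So $p_c\eta(c)=\mathbb E[(X-c)(\mathbf 1\{Z=c\}-\mathbf 1\{c_I(X)=c\})]$, and (6) yields
$$\sum_cp_c\|\eta(c)\|\le2T/\tau. \tag{7}$$

Now let $Q$ be $I$, or $B$ for any $\lambda>0$. Call a pair $(x,c)$ *near* if $\|x-c\|_Q^2<2r_Q(x)^2$, and *far* otherwise. In a near pair, $x$ is one of the four light atoms in the block of $c$, and $\|x-c\|_Q<\sqrt2$. Using (7) and $p_c\ge1/(4n)$,
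$$\mathbb E\big[\|U-Z\|_Q\|\eta(Z)\|\mathbf 1_{\rm near}\big]\le6w\sum_c\|\eta(c)\|\le48\theta T. \tag{8}$$
The definition of far pairs gives
$$\mathbb E\big[\|U-Z\|_Q^2\mathbf 1_{\rm far}\big]\le2T_Q(U). \tag{9}$$

For $Q=I$, a far pair is at distance $0$ or at least $h_0$. Therefore (8) and (9) give
$$\mathbb E\|\eta\|^2=\mathbb E\langle X-Z,\eta\rangle\le48\theta T+0.04\cdot2T\le0.09T .$$
It follows that
$$D_d=D_0+T-\mathbb E\|\eta\|^2\ge D_0+0.91T. \tag{10}$$
In particular, $E^*$ is an MMSE encoder.

Let $Y$ be any decoder and let $\lambda>0$. Put
$$T'=T_B(X'),\qquad V_\lambda=\mathbb E\,r_B(X)^2,\qquad R=Y-X_d-B(X'-X_d).$$
Since $B\preceq I$, inequalities (8), (9) and Cauchy–Schwarz give
$$\begin{aligned}\mathbb E\|X'-X_d\|_B^2&\ge V_\lambda+T'-2\,\mathbb E\big[\|X'-Z\|_B\|\eta\|\big]\\&\ge V_\lambda+T'-96\theta T-2\sqrt{2T'\,\mathbb E\|\eta\|^2}\\&\ge V_\lambda+T'/2-96\theta T-4\,\mathbb E\|\eta\|^2\\&\ge V_\lambda+T'/2-0.37T .\end{aligned}$$
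Combining this with (1), (2) and (10), we obtain
$$\mathbb E\|X-Y\|^2+\lambda d(Y)\ge D_0+V_\lambda+\frac{T+T'}2+\mathbb E\|R\|^2. \tag{11}$$

### A.5. Proof of i)

Use the encoder $E^*$. Given $Z=c$, draw $X'$ from $p_X$ conditioned on $c_B(X')=c$, and output
$$Y^*_\lambda=Z+B(X'-Z).$$
Since $c_B(X)$ is uniform, $X'\sim p_X$. By (2), the left side of (11) is at most $D_0+V_\lambda$ for this pair.

Let $E$ be any encoder with $D_d\le2D_0$. Fix $P>0$, and let $-\lambda$ be a subgradient of $D_{E^*}$ at $P$. If $\lambda>0$, then (3) and (11) give
$$D_{E^*}(P)+\lambda P\le D_0+V_\lambda\le D_E(P)+\lambda P .$$
If $\lambda=0$, then $D_{E^*}(P)=D_0\le D_E(P)$. The case $P=0$ follows by continuity.

Encoders with $D_d>2D_0$ are dominated, because $D_{E^*}(P)\le2D_0$ for all $P$. Thus $D=D_{E^*}$.

### A.6. Proof of ii)

Put $\varepsilon=\theta\tau/(800n)$. Suppose that a system has $\hat D(P)<(1+\varepsilon)D(P)$ for all $P$. Taking $P$ large shows that its encoder has $D_d\le2D_0$, so A.4 applies.

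Let $P_j=d(Y^*_{\lambda_j})$, so that $D(P_j)+\lambda_jP_j\le D_0+V_{\lambda_j}$. There is a blend $Y_j$ with $d(Y_j)\le P_j$ and MSE at most $D(P_j)+2\varepsilon D_0$. For this blend, (11) gives
$$T+T'\le16\varepsilon nw,\qquad\mathbb E\|R\|^2\le8\varepsilon nw. \tag{12}$$

Define $\sigma(Y)\in\mathbb R^n$ by
$$\sigma_i(Y)=w^{-1}\,\mathbb E\big[\langle Y-X_d,e_2\rangle\mathbf 1\{Z=c_i\}\big].$$
Even with matrix coefficients and an offset, $\langle Y-X_d,e_2\rangle$ is a linear combination of $2K+2$ fixed random variables. So $\sigma(Y)$ lies in a fixed subspace $\mathcal V$ of dimension at most $2K+2=n/2$. Averaging over random coefficients does not leave $\mathcal V$.

We compare $\sigma(Y_j)$ with the step vector $t_j$ whose entries are
$$(t_j)_i=w^{-1}\gamma_j\,\mathbb E\big[\langle X'-c_i,e_2\rangle\mathbf 1\{c_{B_j}(X')=c_i\}\big]=-\gamma_j\mathbf 1\{i\le j\}.$$
To check the last equality, note that the light atoms assigned to $c_i$ have relative heights $-1$ and $+1$ when $i>j$. They have relative heights $-1$ and $0$ when $i\le j$.

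Now write
$$\langle Y_j-X_d,e_2\rangle=\gamma_j\langle X'-Z,e_2\rangle-\gamma_j\langle\eta,e_2\rangle+\langle R,e_2\rangle ,$$
and consider the contribution of each term to $\sigma(Y_j)$.

- The first differs from $t_j$ by at most $2T'/(\tau w)$ in $\ell_1$. This follows from (6), since $\gamma_j|\langle v,e_2\rangle|\le\|v\|_{B_j}$.
- The second has $\ell_1$ norm at most $2T/(\tau w)$, by (7).
- The third has $\ell_2$ norm at most $w^{-1}(\mathbb E\|R\|^2/n)^{1/2}$, by Cauchy–Schwarz and $p_c\le1/n$.

With (12), these bounds give
$$\|\sigma(Y_j)-t_j\|\le\frac{32\varepsilon n}{\tau}+\sqrt{\frac{8\varepsilon}{w}}=0.04\theta+0.1<\frac18\qquad\text{for every }j. \tag{13}$$

On the other hand, the triangular all-ones matrix has an inverse of norm at most 2, and $\gamma_j\ge1/2$. So all singular values of the matrix $(t_1,\dots,t_n)$ are at least $1/4$. Projecting onto $\mathcal V^\perp$, which has dimension at least $n/2$, gives
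$$\sum_{j=1}^n\mathrm{dist}(t_j,\mathcal V)^2\ge n/32 .$$
This contradicts (13), which bounds the sum by $n/64$.

Finally, $\tau\ge\frac12\min\{1,(\ln\kappa)/(16n)\}$ and $n\le8K$. Hence $\varepsilon\ge c\min\{1/K,(\ln\kappa)/K^2\}$, which proves *ii)*. Applying *ii)* to $E^*$ and using *i)* gives the lower bound on $\varepsilon_K(\kappa)$. ∎

## Appendix B. Proof of Theorem 2

The upper bound is (4), and $\varepsilon_K(\kappa)$ is nondecreasing in $\kappa$. It remains to exceed any ratio $r$ with $1<r<2^{1/K}$.

Since $r^K<2$, we can choose positive $w_0,\dots,w_K$ with sum 1 such that the numbers $S_j=1+\sum_{i\le j}w_i$ satisfy $S_{j+1}>rS_j$. For a standard normal $\xi$ and a large $N$, let
$$X=\xi\,(\sqrt{w_0},\dots,\sqrt{w_K}),\qquad A=\mathrm{diag}(N^{-2i}/w_i),\qquad M=1 .$$
Normalizing $A$ would only rescale $P$. Here $X_d=0$, so supplying $G_d$ does not enlarge the span of the decoders.

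Write the coordinates of an output $Y$ as $\sqrt{w_i}\,y_i$, and let $\|\cdot\|$ denote the $L^2$ norm. Then
$$\mathbb E\|X-Y\|^2=1+\sum_iw_i\|y_i\|^2,\qquad d(Y)=\min_{\xi'\sim\mathcal N(0,1)}\sum_iN^{-2i}\|y_i-\xi'\|^2 .$$

Let $P_j=2N^{-2(j+1)}$. The decoder with $y_i=\xi'$ for $i\le j$ and $y_i=0$ otherwise shows that $D(P_j)\le S_j$. Suppose that a system has ratio less than $r$ for all $P$. Then it has blends $Y_0,\dots,Y_K$ with $d(Y_j)\le P_j$ and MSE at most $rS_j$.

Define linear maps
$$F_kY=y_{k+1}-y_0\quad(0\le k<K),\qquad F_KY=y_0 .$$
We claim that there are positive constants $c_1,C_1$, independent of $N$ and of the system, such that for large $N$
$$\|F_kY_j\|\le4/N\ \ (k<j),\qquad\|F_jY_j\|\ge c_1,\qquad\|F_kY_j\|\le C_1\ \ (\text{all }k). \tag{14}$$

The perception constraint gives $\|y_i-\xi'\|\le2/N$ for $i\le j$. This proves the first bound, and it shows that $\|y_i\|\ge1-2/N$ for $i\le j$. The latter proves the second bound when $j=K$.

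For $j<K$, the MSE bound gives
$$w_{j+1}\|y_{j+1}\|^2\le(r-1)S_j+4/N .$$
Since $(r-1)S_j<w_{j+1}$, the norm $\|y_{j+1}\|$ stays below a constant less than 1, while $\|y_0\|\ge1-2/N$. This proves the second bound. The third follows from $w_i\|y_i\|^2\le2r$.

We next remove the randomness of the coefficients. Put
$$\Psi_j(Y)=N^2\sum_{k<j}\|F_kY\|^2+\sum_{k>j}\|F_kY\|^2 .$$
By (14), there is a constant $C_2$ independent of $N$ with $\Psi_j(Y_j)<C_2^2\|F_jY_j\|^2$. Both sides are averages over the coefficient vector, so the strict inequality holds for some fixed coefficient vector. Rescaling that blend gives $U_j\in\mathrm{span}(G_1,\dots,G_K)$ with
$$\|F_jU_j\|=1,\qquad\Psi_j(U_j)\le C_2^2 .$$

The $K+1$ vectors $U_j$ satisfy a nontrivial relation $\sum_jt_jU_j=0$. Applying $F_k$ gives
$$|t_k|\le C_2\sum_{j<k}|t_j|+\frac{C_2}{N}\sum_{j>k}|t_j| .$$
Put $H=1+2C_2$, and choose $k$ to maximize $|t_k|H^{-k}$. Then $|t_j|\le|t_k|H^{j-k}$ for all $j$, so
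$$1\le\frac12+\frac{C_2KH^K}{N}.$$
This is false for large $N$. ∎

## Appendix C. Proof of Theorem 3

The upper bound is (4). We prove the lower bound.

**A skewed cell.** Let $\zeta=-1$ with probability $2/3$ and $\zeta=2$ with probability $1/3$. Then $\mathbb E\zeta=0$, $\mathbb E\zeta^2=2$ and $\|\zeta\|_p\ge4/3$.

On any probability space carrying $\zeta$, let $y^*$ be the element of least $L^2$ norm in the closed convex set
$$\mathcal C=\{y\in L^2:\|y-\zeta\|_p\le1/2\}.$$
Conditioning on $\zeta$ preserves $\mathcal C$ and does not increase the norm. So $y^*$ is a function of $\zeta$, and this function does not depend on the space. The projection inequality gives
$$\mathbb E(y-y^*)^2\le\mathbb Ey^2-\mathbb E(y^*)^2\qquad(y\in\mathcal C). \tag{15}$$

We claim that $\mu:=|\mathbb Ey^*|>0$. Otherwise $y^*=t\zeta$, and minimality forces $t=1-1/(2\|\zeta\|_p)\in(0,1)$. The constraint is differentiable at this point. The Lagrange condition then makes $y^*$ proportional to $|\zeta|^{p-1}\mathrm{sign}\,\zeta$. Comparing the two values of $\zeta$ gives $2=2^{p-1}$, which is false for $p\ne2$.

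**The source.** Let $n=K+2$. Let $J\in\{1,\dots,n\}$ be independent of $\zeta$, with probabilities $\pi_i\propto N^{-i}$ if $p<2$ and $\pi_i\propto N^{i}$ if $p>2$. In both cases $b_i=\pi_i^{1-p/2}$ satisfies $b_{i+1}/b_i\to0$ as $N\to\infty$. Put
$$X=LJ+\pi_J^{-1/2}\zeta ,$$
where $L$ is sufficiently large in terms of $N$. Every $o(1)$ below refers to $N\to\infty$ and is uniform over systems.

The encoder $Z=J$ has $X_d=LJ$ and $D_d=2n$. It is an MMSE encoder among those with $n$ codewords. Indeed, for large $L$, any such encoder with MSE at most $2n$ has exactly one reconstruction point near each cluster. Its MSE is then at least the total within-cluster variance, which is $2n$.

Consider the decoder $LJ+\pi_J^{-1/2}y$, where $y$ is a fresh copy of $\zeta$ if $J<j$, of $y^*$ if $J=j$, and is $0$ if $J>j$. Its perception index is at most
$$P_j:=2^{-p}b_j+\mathbb E|\zeta|^p\sum_{i>j}b_i=(2^{-p}+o(1))\,b_j .$$
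Hence $u(P_j)\le2(j-1)+\mathbb E(y^*)^2$.

Suppose that a system with this encoder has loss less than $\mu^2/(16n)$. Since $D_E(P)\le4n$, it has blends $Y_j$ with
$$d(Y_j)\le P_j,\qquad\mathbb E(Y_j-X_d)^2\le2(j-1)+\mathbb E(y^*)^2+\mu^2/4. \tag{16}$$

**Conditional means.** Fix $j$, and write the copy of $X$ coupled to $Y_j$ as $X'=LJ'+\pi_{J'}^{-1/2}\zeta'$.

If $J\ne J'$, then $|X'-Y_j|$ or $|Y_j-X_d|$ is at least $L/3$. By (16) and Markov's inequality, taking $L$ large ensures
$$\Pr(J\ne J')\le\min_i\pi_i/N .$$

Put $y=\pi_J^{1/2}(Y_j-X_d)$. Let $\tilde y=y$ on $\{J=J'\}$ and $\tilde y=\zeta'$ elsewhere. Writing $\mathbb E_i=\mathbb E[\,\cdot\,|J'=i]$, we have
$$\sum_ib_i\,\mathbb E_i|\tilde y-\zeta'|^p\le P_j,\qquad\sum_i\mathbb E_i\tilde y^2\le2(j-1)+\mathbb E(y^*)^2+\mu^2/4+o(1). \tag{17}$$

For $i<j$, the first inequality gives $\mathbb E_i|\tilde y-\zeta'|=o(1)$. Hence $\mathbb E_i\tilde y=o(1)$, and
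$$\mathbb E_i\tilde y^2\ge2\,\mathbb E_i[\tilde y\zeta']-2=2-o(1).$$

For $i=j$, (17) now yields
$$(\mathbb E_j|\tilde y-\zeta'|^p)^{1/p}\le1/2+o(1),\qquad\mathbb E_j\tilde y^2\le\mathbb E(y^*)^2+\mu^2/4+o(1).$$
Moving $\tilde y$ a fraction $o(1)$ of the way toward $\zeta'$ puts it in $\mathcal C$, and changes it by $o(1)$ in $L^2$. By (15),
$$\mathbb E_j(\tilde y-y^*(\zeta'))^2\le\mu^2/4+o(1).$$
Therefore $|\mathbb E_j\tilde y|\ge\mu/2-o(1)$.

For $i>j$, the mean $\mathbb E_i\tilde y$ is bounded, by (17).

Define $\sigma_i(Y)=\pi_i^{1/2}\,\mathbb E[Y-X_d\mid J=i]$. By Cauchy–Schwarz, (16) and the bound on $\Pr(J\ne J')$, we have $\sigma_i(Y_j)=\mathbb E_i\tilde y+o(1)$.

Thus the $n\times n$ matrix $(\sigma_i(Y_j))$ is within $o(1)$ of a bounded triangular matrix whose diagonal entries have modulus at least $\mu/3$. It is therefore nonsingular for large $N$. But its columns lie in a subspace of dimension at most $K+1<n$, spanned by the scaled conditional means of $G_1,\dots,G_K$ and $X_d$.

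This contradiction gives
$$\varepsilon_K^{(p)}\ge\frac{\mu^2}{16(K+2)}\ge\frac{\mu^2}{48K}.\qquad∎$$
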